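# Optimal Non-Convex Sequential Federated Learning under Arbitrary Coverage on Non-IID Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential hierarchical federated learning, a model is handed from one edge server (ES) to the next, and each ES trains it with the clients it covers. We determine how many such visits are needed to reach an $\varepsilon$-stationary point of a non-convex loss on non-IID data. The covered sets are independent draws from an arbitrary known law, so they may overlap and clients may be correlated in any way. With one round per visit, the minimax number of visits is $\tau+\Gamma L\Delta/\varepsilon^2$, where $\tau$ and $\Gamma$ are geometric parameters of the law at the given heterogeneity level. The upper and lower bounds agree up to universal constants in the visit count and the accuracy, with no logarithmic loss. The lower bound holds for all randomized algorithms. As consequences, two ESs per client can remove heterogeneity from the leading term, and a planar mesh of ESs needs no more hops, in order, than a complete network. For nearly full coverage we also find the optimal dependence on the number of rounds per visit.

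## 1 Introduction

Yan et al. (2024) proposed Fed-CHS, which removes the parameter server from hierarchical federated learning (FL). One ES at a time runs $K$ rounds with its clients and then passes the model on. Their non-convex bound contains a term proportional to the heterogeneity $\sigma^2$, and further training does not reduce it. They observe that heterogeneity between clusters disappears in a satellite network in which every passing satellite covers the same clients.

Disjoint clusters and identical clusters are the two extremes of coverage. Radio cells and satellite footprints usually overlap in part. This raises a basic question: *how does the pattern of coverage determine the price of non-IID data?*

The fraction of clients covered does not answer it. We give two patterns with the same fraction $1/b$ whose optimal costs differ by a factor of order $\sqrt b$. What matters is how quickly the mean of an arbitrary family of client vectors can be approximated by linear combinations of the vectors seen so far.

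**Contributions:**

- **Algorithmically**, we introduce Fed-DEX (dyadic extrapolation). It extrapolates client gradients at all dyadic time scales and estimates the differences between consecutive scales with signed weights. An orthogonality inequality makes all scales together cost as much as one.
- **Theoretically**, we prove that Fed-DEX is minimax optimal up to universal constants, for every coverage law, all client weights and every heterogeneity level above the target accuracy (Theorem 4.1).
- **For network design**, we show that two crossing layers of coverage give the leading term of centralized gradient descent (Corollary 4.3), and that a degree-four mesh is an optimal backhaul for disjoint clusters (Corollary 4.4). Under independent outages we find how far increasing $K$ helps (Theorem 4.5).

## 2 Related Work in Brief

**Sequential and Hierarchical FL.** Li and Lyu (2023) and Yan et al. (2024) analyze particular sequential methods. Han et al. (2021) use clients in overlapping cells to speed up training. Yi et al. (2024) study several rounds per cohort for strongly convex losses.

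**Arbitrary Participation.** Upper bounds for general sampling schemes appear in Horváth and Richtárik (2019), Qian et al. (2019), Wang and Ji (2022) and Tyurin et al. (2022). More recent work treats client-selection costs (Jiang et al., 2025) and nested sums (Sokolov et al., 2026). To our knowledge, matching upper and lower bounds for a general sampling law were not known in the non-convex case.

**Optimal Non-Convex Rates.** For uniform sampling, SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) attain the rates $\sqrt N L\Delta/\varepsilon^2$ and $\sigma L\Delta/\varepsilon^3$. Lower bounds appear in those papers and in Zhou and Gu (2019), Patel et al. (2022) and Arjevani et al. (2023). We claim no novelty for uniform sampling.

Our use of several time scales follows nested variance reduction (Zhou et al., 2018), whose guarantee loses logarithmic factors. Our lower bound uses the chain of Carmon et al. (2020) and the idea, from Arjevani et al. (2023), of putting noise only at its front. We hide each link with a linear secret-sharing scheme, in the spirit of span programs (Karchmer and Wigderson, 1993).

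## 3 Fed-DEX

### 3.1 Problem Setup

**Learning task:** The global loss is $F=\sum_{n=1}^N\gamma_nf_n$ on $\mathbb R^d$, with $\gamma_n>0$ and $\sum_n\gamma_n=1$. We write $L$ for the mean-squared smoothness, $\Delta$ for the initial gap and $\sigma\in(0,\infty]$ for the heterogeneity, as defined in Appendix A. Put
$$\Lambda=L\Delta/\varepsilon^2 .$$
Throughout, $c$ and $C$ denote positive universal constants.

**Coverage:** Visit $t$ covers a set $S_t\subseteq\{1,\dots,N\}$. Unless stated otherwise, these sets are independent with a known law $\mathcal D$, and every client is covered with positive probability.

A visit has $K$ rounds. In a round, the ES chooses a list of points, and the covered clients return their values and gradients there. Algorithms may be randomized and may hand over everything they have learned. Their total number of queries may be any finite number that does not depend on $d$.

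**Design goal:** A point $w$ is $\varepsilon$-stationary if $|\nabla F(w)|\le\varepsilon$. Let $T^*_K$ be the least number of visits with which some algorithm outputs such a point with probability at least $2/3$, on every instance in every dimension.

**Reconstruction time:** For Euclidean vectors $g=(g_1,\dots,g_N)$ and a set $U$ of clients, write
$$\bar g=\sum_n\gamma_ng_n,\qquad \|g\|^2=\sum_n\gamma_n|g_n|^2,\qquad \operatorname{res}(g,U)=\operatorname{dist}\big(\bar g,\operatorname{span}\{g_n:n\in U\}\big).$$
For $0\le u<1$, let $\theta(g,u)$ be the first $t\ge0$ with $\operatorname{res}(g,S_1\cup\dots\cup S_t)\le u$. Define
$$\tau(u)=\sup_{\|g\|\le1}\mathbb E\,\theta(g,u),\qquad \Gamma(u)=\sup_{u\le v<1}v\,\tau(v).$$
These depend only on $\mathcal D$ and $\gamma$. Equal unit vectors show that $\Gamma(u)\ge1$. Orthonormal vectors show that, for $u<\min_n\gamma_n$, $\tau(u)$ is the expected time to cover all clients.

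### 3.2 Algorithm Description

Fed-DEX has a tolerance $u$, a step length $\ell$, a number of steps $I$ and a top level $J$. Set $w_t=0$ for $t\le0$, and let $G(t)=(\nabla f_n(w_t))_{n\le N}$.

- **Extrapolation at each scale:** For $r=2^j$, put $s=(\lfloor t/r\rfloor-2)r$ and
$$P_j(t)=G(s)+\frac{t-s}{r}\big(G(s)-G(s-r)\big),\qquad W_j(t)=\{s,\dots,s+r-1\}.$$
Let $D_j=P_j-P_{j+1}$ for $j<J$ and $D_J=P_J$. Then $\sum_jD_j=P_0$.

- **Estimation within a window:** Every iterate appearing in $D_j(t)$ is known when the window of visits $W_j(t)$ opens. The clients covered in that window report their components of $D_j(t)$. We form $\widehat D_j(t)=\sum_n\gamma_na_nD_j(t)_n$ with the weights $a$ of Lemma B.1(b). If $s\le0$, we instead set $\widehat D_j(t)=0$ for $j<J$, which is exact, and use an initial estimate for $j=J$.

**Algorithm 1 (Fed-DEX).**

1. Estimate $\nabla F(0)$ as in Lemma B.1(a).
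2. For $t=0,\dots,I-1$, collect at visit $t$ the reports for the open window of each level. Set $\hat g_t=\sum_{j=0}^J\widehat D_j(t)$ and $w_{t+1}=w_t-\ell\hat g_t/|\hat g_t|$, with no move if $\hat g_t=0$.
3. Output one of $w_0,\dots,w_{I-1}$ uniformly at random.

**Communication Overhead:** Each $D_j$ is affine in $t$ on blocks of length $2^j$, so a covered client is queried at $O(\log I)$ points per visit. If the coverage of a window is known when it opens, as on a planned route, a handover carries $O(\log I)$ vectors. Otherwise individual reports are kept until their window closes. We do not claim that the weights can be computed efficiently for every law.

## 4 Theoretical Results

The assumptions are in Appendix A and the proofs are in Appendices B to E. In this section $\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$.

### 4.1 For arbitrary coverage

**Theorem 4.1.** *Let $Q(u)=\tau(u)+\Gamma(u)\Lambda$. There are universal constants $c,C$ such that, for every $N$, $\gamma$ and $\mathcal D$,*
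$$c\,Q(C\varepsilon/\sigma)\le T_1^*\le C\,Q(c\,\varepsilon/\sigma).$$
*Fed-DEX attains the upper bound. In particular, with no bound on heterogeneity,*
$$T_1^*=\Theta\big(\tau(0)+\Gamma(0)L\Delta/\varepsilon^2\big).$$

*Proof.* See Appendix B.

**Remark 4.2.**

- Heterogeneity only sets the finest resolution at which the coverage pattern matters. There is no error floor.
- A client may represent one data sample. Then $\mathcal D$ includes minibatch sampling and $\sigma^2$ is the total gradient variance.
- For one uniform sample from a very large population, $\tau(u)\asymp u^{-2}$. The theorem then gives the known rate $\sigma^2/\varepsilon^2+\sigma L\Delta/\varepsilon^3$.

**Corollary 4.3 (Two ESs per client).** *Arrange $b^2$ equally weighted clients in a square array. Let each of $M=2b$ ESs cover one row or one column, and visit ESs uniformly at random. Then $\Gamma(0)\le48$ and*
$$T_1^*=O\big(\min\{\sigma/\varepsilon,\ M\log M\}+\Lambda\big).$$

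**Corollary 4.4 (Backhaul topology).** *Let $M\ge4$ ESs have disjoint clusters of equal weight, and let $\sigma=\infty$. Let the algorithm choose its route along the edges of a graph, at one visit per hop. For every $K$:*

1. *Every graph requires $\Omega(M+\sqrt M\Lambda)$ hops.*
2. *On the $\sqrt M\times\sqrt M$ mesh, $O(M+\sqrt M\Lambda)$ hops suffice.*
3. *A ring, with $M$ a multiple of four, requires $\Omega(M\Lambda)$ hops.*

*The lower bounds hold even if each $f_n$ is $L$-smooth.*

*Proof.* See Appendix C for both corollaries.

If only the row ESs of Corollary 4.3 are kept, each visit still covers a fraction $1/b$ of the clients. By Corollary 4.4(1), the leading term for $\sigma=\infty$ then grows from $\Lambda$ to at least order $\sqrt b\,\Lambda$. That is also the rate PAGE gives when applied to the cluster losses of either pattern.

### 4.2 For nearly full coverage

In Corollary 4.4, extra rounds within a visit do not improve the order. They do in a satellite network with occasional outages.

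**Theorem 4.5.** *Let $\gamma_n=1/N$ and $\sigma=\infty$, and restrict to instances in which each $f_n$ is $L$-smooth. Suppose each client misses each visit independently with probability $\delta\in(0,1/4]$. Then*
$$T_K^*=O\Big(\log (2N)+\big(1/K+\sqrt{\delta/N}\big)\Lambda\Big).$$
*If $\delta N\ge8\ln(10\Lambda)$, then $T_K^*=\Omega\big((1/K+\sqrt{\delta/N})\Lambda\big)$.*

*Proof.* See Appendix D.

**Remark 4.6.** Increasing $K$ pays until $K\asymp\sqrt{N/\delta}$. The algorithm deliberately admits covered clients late. If all were admitted at once, the iterates would depend on who is absent, and later estimates would be biased.

## 5 Conclusion

The reconstruction time of the coverage law determines, up to universal constants, the cost of non-convex learning on non-IID data with one round per visit. We have not determined the dependence on $K$ for every law, or the value of adaptive routing for every overlapping pattern. It is also open whether the same visit counts can be attained with $O(1)$ vectors per handover.

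## A Assumptions

**Assumption A.1 (Smoothness).** For all $w,w'$, $\sum_n\gamma_n|\nabla f_n(w)-\nabla f_n(w')|^2\le L^2|w-w'|^2$.

This holds if every $f_n$ is $L$-smooth, and it implies that $F$ is $L$-smooth.

**Assumption A.2 (Gap).** $F(0)-\inf F\le\Delta$.

**Assumption A.3 (Heterogeneity).** For all $w$, $\sum_n\gamma_n|\nabla f_n(w)-\nabla F(w)|^2\le\sigma^2$.

## B Proof of Theorem 4.1

### B.1 Key Lemmas

The lemmas are proved in Appendix E. An *$r$-visit rule* maps $S_1,\dots,S_r$ and independent randomness to weights $a\in\mathbb R^N$ that vanish outside $S_1\cup\dots\cup S_r$. Write $a[g]=\sum_n\gamma_na_ng_n$ and $\gamma(A)=\sum_{n\in A}\gamma_n$.

**Lemma B.1 (Weights).** *Fix $u\in[0,1)$ and let $\Gamma=\Gamma(u)$.*

*(a) There is a $\lceil30\tau(u)\rceil$-visit rule that aborts with probability at most $1/10$ and, conditionally on not aborting, satisfies $\mathbb E|a[g]-\bar g|^2\le4u^2\|g\|^2$ for all $g$.*

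*(b) There is a set $A_0$ with $\gamma(A_0)\le u^2$ such that, for every integer $1\le r\le2\Gamma/u$, some $r$-visit rule satisfies, for all $g$,*
$$\mathbb E\,a[g]=\sum_{n\notin A_0}\gamma_ng_n,\qquad \mathbb E\big|a[g]-\mathbb E\,a[g]\big|^2\le C\Gamma^2r^{-2}\|g\|^2.$$

**Lemma B.2 (Orthogonality of scales).** *Let $G$ be constant for $t\le0$ and for $t\ge I$, with $\|G(t+1)-G(t)\|\le L\ell$. Then $\|G(t)-P_j(t)\|\le6\cdot2^jL\ell$, and for every $J$,*
$$\sum_{t=0}^{I-1}\sum_{j<J}4^{-j}\|D_j(t)\|^2\le CIL^2\ell^2.$$

**Lemma B.3 (Descent).** *Normalized steps of length $\ell$ along any estimates $\hat g_t$ satisfy*
$$\frac1I\sum_{t<I}|\nabla F(w_t)|\le\frac{\Delta}{I\ell}+\frac{L\ell}2+\frac2I\sum_{t<I}|\hat g_t-\nabla F(w_t)|.$$

For the last lemma, fix $g$ and $u$ with $\|g\|\le1$ and $0<u<|\bar g|$. Call a set $U$ *insufficient* if $\operatorname{res}(g,U)>u$. Regard the output as a query in one extra round. Divide the rounds into consecutive *epochs* by any rule that depends only on past coverage. A round is *safe* if the clients covered in earlier rounds of its epoch form an insufficient set. Here coverage may be random or chosen by the algorithm.

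**Lemma B.4 (Hard instances).** *For every algorithm there are random instances satisfying Assumption A.1 with the following properties. Each conclusion about the algorithm fails with probability at most $0.01$.*

*(a) The gap is $2\varepsilon^2/L$ and the heterogeneity is at most $2\varepsilon/u$. If the set of all clients covered is insufficient, the output is not $\varepsilon$-stationary.*

*(b) For any given integer $H\ge1$, the gap is at most $CH\varepsilon^2/(uL)$ and the heterogeneity is at most $C\varepsilon/u$. Before the first unsafe round, no $\varepsilon$-stationary point is queried in the first $H$ epochs.*

*If $\max_n|g_n|\le1$, every $f_n$ is $L$-smooth.*

### B.2 Completing the Proof of Theorem 4.1

**Upper bound.** Suppose first that $\sigma<\infty$. Take $u=c\varepsilon/\sigma$, $\Gamma=\Gamma(u)$ and $2^J\in[\Gamma/u,2\Gamma/u)$. Condition on the initial rule not aborting, which does not affect later visits. Let
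$$\xi_j(t)=\widehat D_j(t)-\sum_{n\notin A_0}\gamma_nD_j(t)_n .$$
Since $\sum_jD_j=P_0$, the Cauchy–Schwarz inequality gives
$$|\hat g_t-\nabla F(w_t)|\le\Big|\sum_{j<J}\xi_j(t)\Big|+|\xi_J(t)|+\|P_0(t)-G(t)\|+u\|G(t)\|.\tag{1}$$

Fix $t$. For $r=2^j$ we have $(\lfloor t/2r\rfloor-1)2r\le(\lfloor t/r\rfloor-2)r$, so $W_{j+1}(t)$ closes before $W_j(t)$ opens. When $W_j(t)$ opens, $D_j(t)$ and all $\xi_{j'}(t)$ with $j'>j$ are already determined. The visits in $W_j(t)$ and the randomness of its rule are independent of them. Hence the $\xi_j(t)$ with $j<J$ are martingale differences in decreasing order of $j$. By Lemmas B.1(b) and B.2,
$$\frac1I\sum_{t<I}\mathbb E\Big|\sum_{j<J}\xi_j(t)\Big|^2\le\frac{C\Gamma^2}{I}\,\mathbb E\sum_{t<I}\sum_{j<J}4^{-j}\|D_j(t)\|^2\le C\Gamma^2L^2\ell^2 .$$

At the top level, Lemma B.1 gives $\mathbb E|\xi_J(t)|\le Cu\,\mathbb E\|P_J(t)\|$. This also holds when the initial estimate is used, because then $P_J(t)=G(0)$. Moreover,
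$$\|P_J(t)\|\le\|G(t)\|+12\Gamma L\ell/u,\qquad \|G(t)\|\le\sigma+|\nabla F(w_t)|.$$
Let $X=I^{-1}\sum_{t<I}\mathbb E|\nabla F(w_t)|$. Combining these bounds with (1) and Lemma B.3 gives
$$X\le\frac\Delta{I\ell}+C(\Gamma L\ell+u\sigma+uX).$$
With $\ell=c\varepsilon/(\Gamma L)$ and $I=\lceil C\Gamma\Lambda\rceil$, we get $X\le\varepsilon/5$. By Markov's inequality, the total failure probability is at most $1/10+1/5<1/3$. The number of visits is $\lceil30\tau(u)\rceil+I$.

If $\sigma=\infty$, take $u=0$ and $2^J\ge I$. Then $A_0$ is empty and the top level always uses the exact initial gradient. The second and fourth terms of (1) vanish, and the rest of the argument is unchanged.

**Lower bound.** Let $u=C\varepsilon/\sigma$ and take any positive $v\in[u,1)$. Choose $g$ with $\|g\|\le1$ such that $\theta=\theta(g,v)$ has mean at least $\tau(v)/2$. In particular $|\bar g|>v$.

Let $m$ be the least integer with $\Pr(\theta\le m)\ge1/2$. Then $\Pr(\theta\ge m)>1/2$. Disjoint windows are independent and the residual is monotone in the set, so
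$$\Pr(\theta>im)\le2^{-i}\quad\text{for all integers } i\ge0,\qquad\text{and hence}\qquad\mathbb E\theta\le2m.\tag{2}$$

Apply Lemma B.4 with threshold $v$. By part (a), an algorithm using fewer than $m$ visits fails with probability at least $0.49$. Thus
$$T_1^*\ge m\ge\tau(v)/4.\tag{3}$$
This gives $T_1^*\ge\tau(u)/4$. The case $u=0$ is included, since $\tau$ is constant near zero.

Part (b) satisfies Assumptions A.2 and A.3 with $H=\lfloor cv\Lambda\rfloor$. If $H<16$, then (3) already gives $T_1^*\ge cv\tau(v)\Lambda$.

Otherwise, end each epoch as soon as its coverage stops being insufficient. Every round is then safe, and the epoch lengths are independent copies of $\theta$. By Hoeffding's inequality, the first $H$ epochs last at least $mH/4$ visits with probability at least $1-e^{-H/8}>0.86$. Hence $T_1^*\ge mH/8\ge cv\tau(v)\Lambda$. Taking the supremum over $v$ completes the proof. ∎

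## C Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** Fix $\|g\|\le1$ and $v\in(0,1)$, and let $k=\lceil2/v\rceil$. By Chebyshev's inequality, $8k$ visits include at least $k$ row draws and $k$ column draws, except with probability $2/9$. Given the sequence of types, the row and column indices are independent and uniform.

Use the first $k$ draws of each type. Add the average of $g$ over these rows to its average over these columns, and subtract its average over the $k^2$ crossings. Define
$$g^\circ_{ij}=g_{ij}-(\text{mean of row }i)-(\text{mean of column }j)+\bar g .$$
The estimate equals $\bar g$ minus the average of $g^\circ$ over the crossings. Since $g^\circ$ has zero row and column means, these $k^2$ terms are orthogonal in expectation. Also $\|g^\circ\|\le1$, so the mean squared error is at most $k^{-2}$.

Therefore $\Pr(\theta(g,v)>8k)\le2/9+1/4<1/2$. As in (2), $\tau(v)\le16k\le48/v$. The expected cover time is $O(M\log M)$, and Theorem 4.1 gives the claim. ∎

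**Corollary 4.4.** For part 2, let $b=\sqrt M$ and treat the cluster losses as the clients of Corollary 4.3. They satisfy Assumption A.1 by Jensen's inequality. One sweep computes $\nabla F(0)$ in $O(M)$ hops. Reaching and traversing a random row or column takes at most $3b$ hops. This simulates one visit of Fed-DEX, whose query points are fixed at the start of the visit. Since $\Gamma(0)\le48$, $O(\Lambda)$ traversals suffice.

For the lower bounds, suppose that any $r$ consecutive visits cover an insufficient set for some $(g,u)$. Use epochs of $r$ visits, so that all rounds are safe for every $K$. Lemma B.4 shows that at least $r\max\{1,\lfloor cu\Lambda\rfloor\}$ visits are needed.

For part 1, give the clusters orthonormal vectors, each shared by the clients of its cluster. Then $r=\lfloor M/2\rfloor$ visits leave a residual of at least $(2M)^{-1/2}$, so we may take $u=1/(2\sqrt M)$.

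For part 3, give orthonormal vectors to the four quarters of the ring. Any $M/2$ consecutive visits miss a quarter and leave a residual of at least $1/4$, so we may take $u=1/5$. ∎

## D Proof of Theorem 4.5

**Upper bound.** First collect $y_n=\nabla f_n(0)$ for all $n$. With probability at least $0.9$, $O(\log (2N))$ visits suffice. Then alternate two kinds of visit, using normalized steps of length $\ell$.

A *measuring visit* at the current point $z_0$ forms the SAGA estimate (Defazio et al., 2014)
$$\hat g_0=\frac1N\sum_ny_n+\frac1{N(1-\delta)}\sum_{n\in S}\big(\nabla f_n(z_0)-y_n\big)$$
and refreshes $y_n$ for $n\in S$. If $y_n$ is $i$ moving visits old, then $|\nabla f_n(z_0)-y_n|\le iKL\ell$. This age is dominated by a geometric variable with second moment $(1+\delta)/(1-\delta)^2$. By independence across clients,
$$\mathbb E|\hat g_0-\nabla F(z_0)|^2\le3\delta K^2L^2\ell^2/N.$$

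A *moving visit* makes $K$ steps. Put
$$\beta=\frac{1-\delta}{\delta K},\qquad s_k=\frac1{1+k\beta},\qquad p_k=1-\frac{s_k}{s_{k-1}}=\beta s_k .$$
Each covered client independently draws an admission time $A_n=k\in\{1,\dots,K\}$ with probability $(s_{k-1}-s_k)/(1-\delta)$. Absent clients have $A_n=\infty$. Since $s_K=\delta$, the $A_n$ are unconditionally independent with $\Pr(A_n>k)=s_k$.

In round $k$, step from $z_{k-1}$ to $z_k$ along $-\hat g_{k-1}$, and set
$$\hat g_k=\hat g_{k-1}+\frac1N\sum_n\Big(\mathbf 1_{A_n<k}+\frac{\mathbf 1_{A_n=k}}{p_k}\Big)\big(\nabla f_n(z_k)-\nabla f_n(z_{k-1})\big).$$
Condition on earlier visits and on the admissions before round $k$. These determine $z_k$, and each remaining client has $A_n=k$ independently with probability $p_k$. The error increments are therefore martingale differences. Each has second moment at most
$$s_{k-1}\frac{1-p_k}{p_k}\cdot\frac{L^2\ell^2}N=\frac{L^2\ell^2}{\beta N}.$$
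So every estimate has mean squared error at most $5\delta K^2L^2\ell^2/N$.

Apply Lemma B.3 with $\ell=c\varepsilon/(L(1+K\sqrt{\delta/N}))$ and $I=\lceil C\Delta/(\ell\varepsilon)\rceil$. A uniformly random iterate has expected gradient norm at most $\varepsilon/5$, and Markov's inequality applies as before. This phase uses $2\lceil I/K\rceil$ visits.

**Lower bound.** Lemma B.4(a) gives $T_K^*\ge1$. Take equal unit vectors $g_n$ and $u=1/2$, and make each round an epoch. Lemma B.4(b) then gives $KT_K^*\ge c\Lambda$.

Next take orthonormal $g_n$ and $u=\sqrt{\delta/(2N)}$, and make each visit an epoch. A visit that misses more than $\delta N/2$ clients is insufficient. By Chernoff's bound, this holds for all of the first $H=\lfloor cu\Lambda\rfloor$ visits, except with probability $\Lambda e^{-\delta N/8}\le0.1$. Hence $T_K^*\ge H$. The three bounds together give the claim. ∎

## E Deferred Proofs of Lemmas

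### E.1 Proof of Lemma B.1

The squared error $|a[g]-\bar g|^2$ is linear in the Gram matrix of $g$. The Gram matrices with $\|g\|\le1$ form a compact convex set. For a function that is affine in each of two finite-dimensional convex variables, one ranging over a compact set, the infimum and maximum can be exchanged (Sion, 1958).

Apply this to finite mixtures of deterministic rules. It then suffices, up to arbitrarily small slack, to find a rule for each fixed $g$. For fixed $g$, orthogonal projection attains the error $\operatorname{res}(g,U)$.

**Part (a).** For $u>0$, charge $30$ for aborting and $u^{-2}$ times the squared error otherwise. For fixed $g$, abort when the residual exceeds $u$. This has probability at most $1/30$, so the expected charge is at most $2$. Hence one mixed rule has expected charge at most $3$ for all $\|g\|\le1$, which gives both claims. For $u=0$, abort unless every client has been covered.

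**Part (b), step 1: a possibly biased rule.** Fix $\|g\|\le1$ and a positive $v\in[u,1)$. By Markov's inequality, $\lceil2\Gamma/v\rceil\le3\Gamma/v$ visits reach residual $v$ with probability at least $1/2$. So the residual after $r$ visits exceeds $v$ with probability at most $2\cdot2^{-rv/(3\Gamma)}$. The residual never exceeds $1$, and its second moment is at most
$$u^2+\int_0^\infty4v\,2^{-rv/(3\Gamma)}\,dv\le79\Gamma^2/r^2.$$
Thus one rule $a'$ satisfies $\mathbb E|a'[g]-\bar g|^2\le\nu\|g\|^2$ for all $g$, where $\nu=80\Gamma^2/r^2$.

**Step 2: the discarded set.** Let $q(A)=\Pr(S_1\cap A\ne\emptyset)$. For the scalars $g_n=\mathbf 1_{n\in A}/\sqrt{\gamma(A)}$ and $v<\sqrt{\gamma(A)}$, we have $\mathbb E\theta(g,v)=1/q(A)$. Hence
$$q(A)\ge\sqrt{\gamma(A)}/\Gamma\qquad\text{whenever }\gamma(A)>u^2.\tag{4}$$
If $u=0$, let $A_0$ be empty. Otherwise let $A_0$ be maximal under inclusion among the sets with $\gamma(A)\le u^2$ and $q(A)\le\gamma(A)/(2\Gamma u)$. We claim that every $A$ disjoint from $A_0$ satisfies
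$$\gamma(A)\le2\Gamma\max\{u,\sqrt{\gamma(A)}\}\,q(A).\tag{5}$$
By (4), a violating set has $0<\gamma(A)\le u^2$. Its union $A'$ with $A_0$ has $\gamma(A')\le2u^2$ and, by subadditivity, $q(A')\le\gamma(A')/(2\Gamma u)$. Maximality forces $\gamma(A')>u^2$. Then (4) gives $\gamma(A')\ge4u^2$, a contradiction.

**Step 3: removing the bias.** Let $m_n=\mathbb Ea'_n$. Jensen's inequality with $g_n=m_n-1$ gives $\sum_n\gamma_n(m_n-1)^2\le\nu$. So the set $B=\{n\notin A_0:m_n<1/2\}$ has $\gamma(B)\le4\nu$.

Outside $A_0\cup B$, use the weights $a'_n/m_n$. They have mean one, and their contribution has variance at most $4\nu\|g\|^2$.

By (5), every $A\subseteq B$ satisfies $\gamma(A)\le\kappa q(A)$, where $\kappa=36\Gamma^2/r$. The max-flow min-cut theorem therefore gives numbers $\phi(n,S)\ge0$, supported on $n\in S\cap B$, with
$$\sum_S\phi(n,S)=\gamma_n\quad(n\in B),\qquad\sum_n\phi(n,S)\le\kappa\,\mathcal D(S).$$
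The one-visit weights $a''_n=\phi(n,S)/(\gamma_n\mathcal D(S))$ have mean one on $B$ and satisfy $\sum_n\gamma_na''_n\le\kappa$. By Cauchy–Schwarz, $\mathbb E|a''[g]|^2\le\kappa\|g\|^2$. Their average over the $r$ visits has variance at most $36\Gamma^2r^{-2}\|g\|^2$. Adding the two parts proves (b). ∎

### E.2 Proof of Lemma B.2

The first claim follows from $t-s<3\cdot2^j$. For the second, let $r=2^j$ and define, with $i$ ranging over $\mathbb Z$,
$$Y_j(i)=\frac{G((i+1)r)-G(ir)}r,\qquad E_j=r\sum_i\|Y_j(i)\|^2,\qquad R_j=r\sum_i\|Y_j(i)-Y_j(i-1)\|^2.$$

Let $k=\lfloor t/r\rfloor$ and $j<J$. The vector $D_j(t)$ is a linear combination of the six values $G(ir)$ with $k-7\le i\le k-2$. The coefficients are universally bounded, and the combination vanishes when $G$ is affine. Therefore
$$\|D_j(t)\|^2\le Cr^2\sum_{i=k-6}^{k-3}\|Y_j(i)-Y_j(i-1)\|^2 ,$$
and so $\sum_t4^{-j}\|D_j(t)\|^2\le CR_j$.

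Now use the Haar decomposition
$$Y_j(2i)=Y_{j+1}(i)-\zeta_i,\qquad Y_j(2i+1)=Y_{j+1}(i)+\zeta_i.$$
It gives $E_j-E_{j+1}=2r\sum_i\|\zeta_i\|^2$. The successive differences of $Y_j$ are $2\zeta_i$ and $Y_{j+1}(i)-Y_{j+1}(i-1)-\zeta_i-\zeta_{i-1}$. Using $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, we obtain
$$R_j\le\tfrac34R_{j+1}+8(E_j-E_{j+1}).$$
Sum over $j<J$ and use $R_J\le4E_J\le4E_0$. This gives $\sum_{j<J}R_j\le44E_0\le44IL^2\ell^2$. ∎

### E.3 Proof of Lemma B.3

Smoothness gives
$$F(w_{t+1})\le F(w_t)-\ell|\nabla F(w_t)|+2\ell|\hat g_t-\nabla F(w_t)|+L\ell^2/2,$$
and this also holds when $\hat g_t=0$. Sum over $t$ and use Assumption A.2. ∎

### E.4 Proof of Lemma B.4

**Shares.** Regard the $g_n$ as vectors in $\mathbb R^D$, with $D$ large. Put $e=\bar g/|\bar g|$. Obtain $g'_n$ from $g_n$ by multiplying its component along $e$ by $u/|\bar g|$. Then $|g'_n|\le|g_n|$ and $\sum_n\gamma_ng'_n=ue$.

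If $U$ is insufficient, the projection of $e$ onto $\operatorname{span}\{g'_n:n\in U\}$ has norm at most $1/\sqrt2$. Otherwise this span would contain a vector $ue+y$ with $y\perp e$ and $|y|\le u$. The same combination of the $g_n$ would equal $\bar g+y$, contradicting insufficiency.

Let $O$ be a uniformly random orthogonal matrix, and reveal $Og'_n$ for the clients of an insufficient set, possibly chosen adaptively. Conditionally, $Oe$ is the sum of a known vector of norm at most $1/\sqrt2$ and a vector of norm at most one with uniformly random direction in at least $D-N$ dimensions. For any $y$ with $|y|\le1$ chosen from this information, Chebyshev's inequality gives
$$\Pr(\langle Oe,y\rangle\ge0.8)\le C/(D-N).\tag{6}$$

**Part (a).** Let $f_n(w)=\frac L2|w|^2-\frac{2\varepsilon}u\langle Og'_n,w\rangle$. The smoothness, gap and heterogeneity are as stated, and $\nabla F(w)=Lw-2\varepsilon Oe$. An $\varepsilon$-stationary point has $\langle Oe,w/|w|\rangle\ge\sqrt3/2>0.8$. For large $D$, the claim follows from (6).

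**Part (b): construction.** Take independent uniformly random orthogonal matrices $O_1,\dots,O_H$. Write $x=(x_1,\dots,x_H)$ with $x_k\in\mathbb R^D$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Define
$$\rho(y)=\frac y{\sqrt{1+|y|^2}},\qquad h_k=\langle O_ke,\rho(x_k)\rangle,\qquad\psi_k=\Psi(h_k),\qquad\psi_0=1,$$
$$\Phi(x)=\frac{|x|^2}{60}-\sum_{k=1}^H\psi_{k-1}(1+h_k),$$
$$Z_n(x)=\sum_{k=1}^H\psi_{k-1}\Big[\prod_{i=k}^H(1-\psi_i)\Big]\big\langle O_k(g'_n-ue),\rho(x_k)\big\rangle.$$
Set $f_n=u\Phi-Z_n$. Since $\sum_n\gamma_nZ_n=0$, we have $F=u\Phi$, whose gap is at most $2uH$.

**Smoothness and heterogeneity.** For a unit vector $y$, the function $\langle y,\rho(\cdot)\rangle$ has universally bounded value, gradient and Hessian. The Hessian of $\Phi$ is block tridiagonal with bounded blocks, so it is bounded. We show that
$$|\nabla Z_n|+\|\nabla^2Z_n\|_{\rm op}\le C|g'_n-ue|.\tag{7}$$

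By linearity, assume $|g'_n-ue|=1$. Call the inner products in $Z_n$ $z_1,\dots,z_H$, and put $z_{H+1}=0$. Toss independent coins $0,\dots,H$ with head probabilities $\psi_i$. Then $Z_n$ is the expectation of $z_{i+1}$, where $i$ is the last head. Define
$$\pi_i=\prod_{l>i}(1-\psi_l),\qquad\pi_{ij}=\prod_{l>i,\ l\ne j}(1-\psi_l)\quad(i<j).$$
Considering the last head, and then the last two heads, gives
$$\sum_i\psi_i\pi_i\le1,\qquad\sum_{i<j}\psi_i\psi_j\pi_{ij}\le1.\tag{8}$$

The function $Z_n$ is affine in each $\psi_i$ and each $z_i$. Its first partial derivatives satisfy $|\partial_{\psi_i}Z_n|\le2\pi_i$ and $\partial_{z_{i+1}}Z_n=\psi_i\pi_i$. Its only nonzero second partial derivatives, with $i<j$, satisfy
$$|\partial_{\psi_i}\partial_{\psi_j}Z_n|\le2\pi_{ij},\qquad\partial_{z_{i+1}}\partial_{\psi_i}Z_n=\pi_i,\qquad\partial_{z_{i+1}}\partial_{\psi_j}Z_n=-\psi_i\pi_{ij}.$$
Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\le C\Psi$. Hence $|\nabla\psi_i|^2\le C\psi_i$, and (8) gives $|\nabla Z_n|\le C$.

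By the chain rule, the Hessian has two parts. The part coming from first partial derivatives is block diagonal with bounded blocks. The other part has $O(1)$ rank-one terms in each block. Its squared Frobenius norm is at most $C$ times the sum of the two expressions in (8). This proves (7).

So $\nabla f_n$ is $C(u+|g_n|)$-Lipschitz. The mean-squared smoothness and the heterogeneity are therefore at most a universal constant $C_0$. If $\max_n|g_n|\le1$, so is each individual smoothness constant.

**Large gradient.** Suppose $h_H<0.8$, and let $k$ be the first index with $h_k\le0.9$. Then $\psi_{k-1}=1$, so
$$\nabla_{x_k}\Phi=\frac{x_k}{30}-\lambda\,\frac{O_ke-h_k\rho(x_k)}{\sqrt{1+|x_k|^2}}\qquad\text{for some }\lambda\in[1,C].$$
This vanishes only if $x_k=sO_ke$ with $s(1+s^2)^{3/2}=30\lambda$. But $h_k\le0.9$ forces $s(1+s^2)^{3/2}<25$, so it never vanishes.

Its norm is a continuous function of $\lambda$, $\langle x_k,O_ke\rangle$ and $|x_k|$ that does not depend on $D$, and it tends to infinity with $|x_k|$. By compactness, $|\nabla\Phi|\ge c_0$ for a universal $c_0>0$.

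**Hiding.** Let $f_n^{(k)}$ be $f_n$ with $\psi_k,\dots,\psi_H$ replaced by zero. It does not involve $O_{k+1},\dots,O_H$. Its two terms involving $O_k$ add up to
$$-\psi_{k-1}\langle O_kg'_n,\rho(x_k)\rangle.$$
So $f_n^{(k)}$ is determined by $O_1,\dots,O_{k-1}$ and the single share $O_kg'_n$.

Run the algorithm against the oracle that answers with $f_n^{(k)}$ during epoch $k$. Stop at the first unsafe round or after $H$ epochs. At each query in epoch $k$, bound (6) applies to $O_k$, and it applies with the empty set to every later $O_i$.

Choose $D$ large in terms of $N$, $H$ and the number of queries. By a union bound, with probability at least $0.99$, every query in each epoch $k$ has $h_i<0.8$ for all $i\ge k$. On this event, $f_n^{(k)}=f_n$ near every query, so the run coincides with the run against the true oracle. All its queries satisfy $|\nabla F|\ge c_0u$.

**Scaling.** Replace $f_n(w)$ by $Af_n(w/\alpha)$, where $A/\alpha=2\varepsilon/(c_0u)$ and $A/\alpha^2=L/C_0$. The smoothness is at most $L$, and the gradients just considered have norm at least $2\varepsilon$. The heterogeneity is at most $C\varepsilon/u$, and the gap is at most $2uHA\le CH\varepsilon^2/(uL)$. ∎
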